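\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sY}{\mathscr{Y}}
\allowdisplaybreaks

\begin{document}

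\title[Expansions of multiscale filters]{Sharp rates and higher order expansions of nonlinear filters for multiscale systems with correlated L\'evy noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the filter of the slow part of a slow-fast jump-diffusion, observed through a correlated diffusion and a point process. The slow coefficients and the sensors are bounded and the fast equation is strictly dissipative. The fast variable enters the slow equation only through the drift, and does not enter the sensors. For Lipschitz data, the filter converges to the homogenized filter at rate $\e^{1/2}$. With $s\in(1,2]$ derivatives, two more in the fast variable, bounded slow jumps and stronger dissipativity, the rate is $\e^{s/2}$. For $s\in(2,3]$ the same bound holds outside an initial layer, after a corrector of order $\e$ is added. These exponents are optimal. Even for smooth data, a finite expansion in $\e$-independent functionals of the observation cannot in general be more accurate than $\e^{3/2}$. We then pass this barrier: for smooth data and sufficiently strong dissipativity, an expansion with memory reaches any prescribed order.
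\end{abstract}

\maketitle

\section{Introduction}

In many models of science and engineering, a few slow variables are coupled to fast ones, and only the slow variables are to be estimated from data. One then replaces the optimal filter by the filter of the homogenized model, which has lower dimension. This paper determines how large the resulting error is and how far it can be corrected.

Fix $T>0$ and a filtered probability space $(\Omega,\mathscr F,\{\mathscr F_t\},\mP)$. We consider the following signal on $\R^n\times\R^m$, started at $(x_0,z_0)$, and observation on $\R^d$, started at $0$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_0(X^\e_t)\dif B_t+\sigma_1(X^\e_t)\dif V_t+\int f_1(X^\e_{t-},u)\tilde N_1(\dif t,\dif u),\\
\dif Z^\e_t&=\frac1\e b_2(X^\e_t,Z^\e_t)\dif t+\frac1{\sqrt\e}\sigma_2(X^\e_t,Z^\e_t)\dif W_t+\int f_2(X^\e_{t-},Z^\e_{t-},u)\tilde N^\e_2(\dif t,\dif u),\\
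\dif Y_t&=h(t,X^\e_t)\dif t+\dif V_t .
\end{aligned}\right.
\end{equation}
Here $B,V,W$ are standard Brownian motions, and $N_1,N_2^\e$ are Poisson random measures with intensities $\dif t\,\nu_1(\dif u)$ and $\e^{-1}\dif t\,\nu_2(\dif u)$. These five noises are independent, and a tilde denotes compensation. Besides $Y$, we observe a point measure $N_\lambda$. Given the five noises, it is Poisson with intensity $\lambda(t,X^\e_t,u)\dif t\,\nu_3(\dif u)$. This is the correlated noise model. We also treat the correlated sensor noise model, in which $\sigma_0=0$, no point measure is observed, and
\begin{equation}\label{sensor}
\dif Y_t=h(X^\e_t)\dif t+\sigma_3\dif V_t+\sigma_4\dif B_t,\qquad \sigma_3\sigma_3^T+\sigma_4\sigma_4^T=I .
\end{equation}

Both models come from Qiao \cite{Q}, whose theorems give convergence of the filter without a rate, in $L^1$ for \eqref{sensor} and weakly for \eqref{sys}. Other qualitative results are in \cite{BNP2,KLS,Ku,Q0}. For diffusions with smooth coefficients and elliptic fast noise, the rate $\e^{1/2}$ (in our scaling) was proved by Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY}. Beeson, Namachchivaya and Perkowski \cite{BNP1} extended it to correlated noises. Berry and Harlim \cite{BH} obtained order-$\e$ corrections for linear Gaussian filters and, under a Gaussian closure, for a nonlinear test model. Zhang and Zhou \cite{ZZ} recently gave error bounds for block observations. We know of no published rate for \eqref{sys} or \eqref{sensor} in the presence of jumps.

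Our results are the following. The signal noises may degenerate in all of them.

Firstly, under the Lipschitz and dissipativity conditions of \cite{Q} on the signal, and for bounded Lipschitz $h$ and $\log\lambda$, the expected bounded Lipschitz distance between the filter $\pi^\e$ and the homogenized filter $\pi^0$ is $O(\e^{1/2})$. With $s\in(1,2]$ derivatives, two more in $z$, bounded slow jumps and stronger dissipativity, the error is $O(\e^{s/2})$ against test functions of the same regularity (Theorem \ref{main}). For $s=2$ this doubles the exponent of \cite{BNP1,INPY} in the present models.

Secondly, for $s\in(2,3]$ we construct a corrector $\pi^1$, independent of $\e$, such that $\pi^\e_t=\pi^0_t+\e\pi^1_t+O(\e^{s/2})$ for $t>0$. The exponent $s/2$ is optimal for every $s\in[1,3]$ (Example \ref{ex1}). The scale stops at $s=3$. In a smooth model with correlated noise, no finite expansion with $\e$-independent terms has error $o(\e^{3/2})$ (Example \ref{ex2}).

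Thirdly, memory removes this obstruction. For smooth data and any $J$, with dissipativity strong enough in terms of $J$ and the dimension, we approximate the filter with error $O(\e^{J/2})$, uniformly on $[0,T]$ (Theorem \ref{all}). The approximation is built from the homogenized filtering equation and the frozen fast semigroup.

Two limitations should be noted. The papers \cite{BNP1,INPY} let the slow diffusion coefficient and the sensor depend on $z$, and they ask only for recurrence of the fast process. We do not treat that generality. Also, \cite{Q} allows bounded Borel sensors, whereas ours are at least Lipschitz. Example \ref{ex3} shows that convergence can fail for a Borel sensor.

The main idea is to attach the log-likelihood to the slow variable and to condition on all slow noises, the observation included. The fluctuation of size $\e^{1/2}$ then has conditional mean zero to leading order, and the filter can be expanded through conditional moments. Several tools are borrowed. Conditioning on the slow component is used by Pepin \cite{Pe}. Poisson correctors go back to \cite{PV} and earlier work, and their mollification in the slow variable is used in \cite{RSX}. Strong order $1/2$ and unconditional weak order $1$ for regular jump-diffusions are in \cite{Li,SSWX,ZFWL}, and expansions of two-scale Kolmogorov equations are in \cite{KY}. Theorem \ref{all} combines a Mori--Zwanzig projection \cite{Zw}, Pardoux's dual process \cite{Pa} and an Alekseev--Gr\"obner formula (cf.\ \cite{HHJM}).

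Section \ref{s2} contains the conditional averaging estimates. Section \ref{s3} applies them to the filters and constructs the expansions. Section \ref{s4} proves sharpness, and Section \ref{s5} concludes.

Constants $C,c>0$ may vary between lines, but never depend on $\e\in(0,1]$ or on $t$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $y=(x,z)$ and $w(y)=1+|x|+|z|$. The derivative in all space variables is $D$. For $s=k+\gamma$ with $k\in\{0,1,\dots\}$ and $0<\gamma\le1$, the space $\cC^s$ consists of the functions with bounded derivatives of orders $0,\dots,k$ whose $k$-th derivative is $\gamma$-H\"older. Thus $\cC^1$ means bounded Lipschitz and $\cC^2=C^{1,1}_b$. For a linear functional $\vartheta$ we put $\|\vartheta\|_{-s}=\sup\{|\vartheta(\varphi)|:\|\varphi\|_{\cC^s}\le1\}$.

\section{Conditional convergence of the slow part}\label{s2}

In this section we expand the slow variable conditionally on its own noises.

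\subsection{A slow-fast system}

Let $\beta$ be a Brownian motion and $N_0$ a Poisson random measure with intensity $\dif t\,\nu_0(\dif u)$, with $\beta,N_0,W,N_2^\e$ independent. For a pair $H=(H^c,H^j)$ write $H\cdot\dif S=H^c\dif\beta+\int H^j(u)\tilde N_0(\dif t,\dif u)$. Kunita's inequality \cite{K} states that for $q\ge2$ and $t\le T$,
\begin{equation}\label{kun}
\E\sup_{v\le t}\Big|\int_0^vH\cdot\dif S\Big|^q\le C\int_0^t\E\big(|H^c_r|+\|H_r^j\|_{L^2(\nu_0)}+\|H^j_r\|_{L^q(\nu_0)}\big)^q\dif r .
\end{equation}
With $\Sigma=(\sigma,f)$, consider
\begin{equation}\label{xi}
\dif\xi^\e_t=\big(a(t,\xi^\e_t)+b(\xi^\e_t,Z^\e_t)\big)\dif t+\Sigma(t,\xi^\e_{t-})\cdot\dif S_t,\qquad\xi^\e_0=x_0 .
\end{equation}
Here $Z^\e$ solves the second equation of \eqref{sys} with $\xi^\e$ in place of $X^\e$. All bounds below are uniform in $t$.

\medskip\noindent\textbf{Assumption 1} (with exponent $p\ge2$).

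$(\mathbf H^1_{a,b,\Sigma})$ The maps $a,b,\sigma$ are bounded and Lipschitz in space. The map $x\mapsto f(t,x,\cdot)$ is bounded and Lipschitz with values in $L^2(\nu_0)\cap L^p(\nu_0)$.

$(\mathbf H^1_{b_2,\sigma_2,f_2})$ The map $b_2$ is continuous, has linear growth, and is Lipschitz in $x$ uniformly in $z$. The map $\sigma_2$ is Lipschitz, with constant $L_\sigma$ in $z$ for the Hilbert--Schmidt norm. There are functions $0\le L\le L_2$, with $L_2\in L^2(\nu_2)$ bounded, such that $|f_2(0,0,u)|\le L_2(u)$ and
\[
|f_2(x,z,u)-f_2(x',z',u)|\le L_2(u)|x-x'|+L(u)|z-z'| .
\]

$(\mathbf H_p)$ We have $\langle z-z',b_2(x,z)-b_2(x,z')\rangle\le-\kappa|z-z'|^2$, where
\[
\kappa>\kappa_p:=\frac{p-1}2\Big(L_\sigma^2+\int L^2(1+L)^{p-2}\dif\nu_2\Big).
\]

\noindent\textbf{Assumption 2} (of order $s>1$).

$(\mathbf H^2_{a,\Sigma})$ The maps $a(t,\cdot)$ and $\sigma(t,\cdot)$ are bounded in $\cC^s$, and $\|f(t,\cdot,u)\|_{\cC^s}\le L_1(u)$ for a bounded $L_1\in L^2(\nu_0)$.

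$(\mathbf H^2_{b,b_2,\sigma_2,f_2})$ We have $b\in\cC^s$. For $g=b,b_2,\sigma_2,f_2(\cdot,u)$ we have $Dg\in\cC^{s-1}$ and $\nabla_zg,\nabla_z^2g\in\cC^s$. In the case of $f_2$ these norms are at most $CL_2(u)$.

\medskip
Under Assumption 1 the coefficients are continuous, monotone and of linear growth, so there is a unique strong solution \cite{GK}. If $\sigma_2$ and $f_2$ do not depend on $z$, one can take $\kappa_p=0$ for every $p$.

\begin{remark}
Assumption 1 with $p=2$ follows from Assumption 1 of \cite{Q} and the condition $M>0$ there. We do not use the ellipticity assumed in \cite{Q}. Nor do we use its dissipation of order $|z|^r$ with $r>2$, which is in fact incompatible with the linear growth of $b_2$.
\end{remark}

\subsection{The fast equation}

All estimates on the fast variable rest on the next lemma.

\begin{lemma}\label{diss}
Suppose Assumption 1 holds. Let $W$ and $N^\e_2$ be Brownian and Poisson for a filtration $\{\sH_t\}$, and let
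\[
\dif U=\e^{-1}(g_1+g_1')\dif t+\e^{-1/2}(g_2+g_2')\dif W+\int(g_3+g_3')\tilde N_2^\e(\dif t,\dif u).
\]
Assume that $\langle U,g_1\rangle\le-\kappa|U|^2$, $|g_2|\le L_\sigma|U|$ and $|g_3|\le L(u)|U_-|$. Assume also that $|g_1'|+|g_2'|\le F$ and $|g_3'|\le L_2(u)F$ for a process $F$. Then for $2\le q\le p$ and $v\le t$,
\[
\E[|U_t|^q\mid\sH_v]\le e^{-c(t-v)/\e}|U_v|^q+\frac C\e\int_v^te^{-c(t-r)/\e}\E[F_r^q\mid\sH_v]\dif r .
\]
\end{lemma}

\begin{proof}
The Hessian of $|\cdot|^q$ is bounded by $q(q-1)|\cdot|^{q-2}$. By It\^o's formula, the drift of $|U|^q$ is therefore at most $\e^{-1}\Upsilon(|U|,F)$, where
\begin{align*}
\Upsilon(\alpha,F)={}&-q\kappa\alpha^q+q\alpha^{q-1}F+\tfrac{q(q-1)}2\alpha^{q-2}(L_\sigma\alpha+F)^2\\
&+\tfrac{q(q-1)}2\int(\alpha+L\alpha+L_2F)^{q-2}(L\alpha+L_2F)^2\dif\nu_2 .
\end{align*}
This function is continuous and homogeneous of degree $q$, and $\Upsilon(1,0)=-q(\kappa-\kappa_q)<0$. Hence $\Upsilon\le-c\alpha^q+CF^q$. Multiply by $e^{ct/\e}$, localize, and use Fatou's lemma.
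\end{proof}

Let $Z_t(y)$ solve the fast equation with $\e=1$, with $x$ frozen and with initial value $z$. Denote its generator by $\cL_2$, and put $P_t\psi(y)=\E\psi(x,Z_t(y))$. Lemma \ref{diss} gives
\begin{equation}\label{contr}
\|Z_t(y)\|_p\le Cw(y),\qquad\|Z_t(y)-Z_t(y')\|_p\le C|x-x'|+e^{-ct}|z-z'| .
\end{equation}
By contraction in the Wasserstein distance of order $p$, there is a unique invariant measure $\mu_x$. It is Lipschitz in $x$ for that distance, and its $p$-th moment is at most $C(1+|x|)^p$. Set
\[
\bar\psi(x)=\int\psi(x,z)\mu_x(\dif z),\qquad R_t\psi=P_t\psi-\bar\psi .
\]
In particular $\bar b$ is bounded and Lipschitz. Let $B_y$ be the unit ball around $y$. Let $\cP_{k,l}$ be the space of $C^k$ functions for which $\|\psi\|_{k,l}=\sup w^{-l}\sum_{j\le k}|D^j\psi|$ is finite.

We use the following theorem on stochastic flows \cite[Section 3]{K}. Suppose that the coefficients of a jump-diffusion are smooth in space, with bounded derivatives of all positive orders, and that the bounds for the jump coefficient lie in $L^2\cap L^\infty$ of the intensity. Then the solution is smooth in the initial point. Its derivatives solve the differentiated equations and, on bounded time intervals, have moments of all orders that are bounded in the initial point.

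\begin{lemma}\label{poi}
Suppose Assumption 1 holds.

(i) Let Assumption 2 hold with $1<s\le3$, and let $p\ge10$. Then $\bar b\in\cC^s$, and $\Phi=\int_0^\infty R_tb\,\dif t$ satisfies
\[
\cL_2\Phi=\bar b-b,\qquad\bar\Phi=0,\qquad\|\Phi\|_{\cC^s(B_y)}\le Cw(y),\qquad\nabla_z\Phi,\ \nabla_z^2\Phi\in\cC^s .
\]

(ii) Let Assumption 2 hold for every $s$, and let $k\ge1$, $l\ge0$ and $p\ge2(k+l+4)$. Then for all $t\ge0$,
\[
\|\bar\psi\|_{k,l}+e^{ct}\|R_t\psi\|_{k,l+1}\le C\|\psi\|_{k+1,l}.
\]
\end{lemma}

\begin{proof}
Write $s=k+\gamma$; in (ii) take $s=k+1$. In both cases $p\ge2(k+3)$. Assume first that the coefficients are smooth.

Let $\partial=D^j\nabla_z^i$ with $j\le k$, $i\le2$ and order $o=i+j\ge1$. Put $\theta_t=e^{-ct}$ if $i\ge1$, and $\theta_t=1$ if $i=0$. We claim that
\begin{equation}\label{flow}
\|\partial Z_t(y)\|_{p/o}\le C\theta_t,\qquad\|\partial Z_t(y)-\partial Z_t(y')\|_{p/(o+1)}\le C\theta_t|y-y'|^\gamma .
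\end{equation}
In the equation for $\partial Z$, each coefficient $g=b_2,\sigma_2,f_2$ is replaced by $\nabla_zg(x,Z)\partial Z+F^g$. The linear parts satisfy the conditions on $g_1,g_2,g_3$ in Lemma \ref{diss}. If $o=1$, then $F^g$ is $0$ or a column of $\nabla_xg$.

If $o\ge2$, Fa\`a di Bruno's formula writes $F^g$ as a sum of products. Each product consists of a derivative of $g$ and of derivatives of $(x,Z)$ whose orders are less than $o$ and add up to $o$. A factor containing one of the $i$ distinguished $z$-derivatives has zero $x$-component. Hence only the derivatives $D^{j'}\nabla_z^{i'}g$ with $j'\le j$ and $i'\le i$ occur, and these are bounded and $\gamma$-H\"older. If $i\ge1$, every product contains such a factor. Induction on $o$ and H\"older's inequality give $\|F^g_t\|_{p/o}\le C\theta_t$, with an extra factor $L_2(u)$ for $f_2$. Lemma \ref{diss} yields the first bound in \eqref{flow}.

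The difference $\partial Z(y)-\partial Z(y')$ starts at $0$ and solves an equation of the same kind, with forcing
\[
\big(\nabla_zg(x,Z(y))-\nabla_zg(x',Z(y'))\big)\partial Z(y')+F^g(y)-F^g(y').
\]
By \eqref{contr} and induction, its norm in $L^{p/(o+1)}$ is at most $C\theta_t|y-y'|^\gamma$. This proves \eqref{flow}.

The same chain rule, applied to $b(x,Z_t(y))$, gives
\begin{equation}\label{Pb}
\|P_tb\|_{\cC^s}\le C,\qquad\|\nabla_zP_tb\|_{\cC^s}+\|\nabla_z^2P_tb\|_{\cC^s}\le Ce^{-ct}.
\end{equation}
By the Markov property,
\begin{equation}\label{incr}
(P_{t+1}\psi-P_t\psi)(y)=\E\int_0^1(\nabla_zP_t\psi)\big(x,z+\theta(Z_1(y)-z)\big)(Z_1(y)-z)\dif\theta .
\end{equation}
Together with \eqref{contr}--\eqref{Pb}, this shows that $\|P_{t+1}b-P_tb\|_{\cC^s(B_y)}\le Cw(y)e^{-ct}$.

For general coefficients, mollify in $y$. The constants in the assumptions remain bounded, and $\kappa,L_\sigma,L$ are unchanged. By Lemma \ref{diss}, $P_tb$ converges pointwise as the mollification is removed, so the H\"older bounds persist.

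Since $P_tb\to\bar b$ pointwise, we get $\bar b\in\cC^s$. Summing over $t,t+1,\dots$ gives $\|R_tb\|_{\cC^s(B_y)}\le Cw(y)e^{-ct}$. Integration in $t$ gives the bounds on $\Phi$, and $\bar\Phi=0$ by invariance. Finally, $P_\tau\Phi-\Phi=-\int_0^\tau R_tb\,\dif t$. Divide by $\tau$, let $\tau\downarrow0$ and use It\^o's formula to obtain $\cL_2\Phi=\bar b-b$.

For (ii), the chain rule with \eqref{contr} and \eqref{flow} gives $\|P_t\psi\|_{k,l}+e^{ct}\|\nabla_zP_t\psi\|_{k,l}\le C\|\psi\|_{k+1,l}$. Then \eqref{incr} gives $\|P_{t+1}\psi-P_t\psi\|_{k,l+1}\le Ce^{-ct}\|\psi\|_{k+1,l}$, and we sum as before.
\end{proof}

\subsection{The homogenized equation}

Put $A=a+\bar b$, and define
\[
\dif\bar\xi_t=A(t,\bar\xi_t)\dif t+\Sigma(t,\bar\xi_{t-})\cdot\dif S_t,\qquad\bar\xi_0=x_0,\qquad\Delta_t=\xi^\e_t-\bar\xi_t .
\]
Let $\sG$ be generated by $(\beta,N_0)$ on $[0,T]$, and write $\hE=\E[\,\cdot\mid\sG]$. Let $\sH_t$ be generated by $\sG$ and by $(W,N_2^\e)$ on $[0,t]$. For square integrable predictable integrands,
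\begin{equation}\label{proj}
\hE\int H\cdot\dif S=\int\hE H\cdot\dif S,\qquad\hE\int H\dif W=\hE\iint H\tilde N^\e_2(\dif t,\dif u)=0 .
\end{equation}
This follows from independence for simple integrands, and then from the It\^o isometry. Here and below, integrands are taken in their predictable versions.

Let $\tilde Z$ solve the equation of $Z^\e$ with $\bar\xi$ in place of $\xi^\e$, and put $\xi^*_t=1+\sup_{r\le t}|\bar\xi_r|$. By \eqref{kun} and Lemma \ref{diss}, the variables $\xi^*_T,\xi^\e_t,Z^\e_t,\tilde Z_t$ are bounded in $L^p$.

Fix $t$. On an extension of the space, let $Z^\circ$ solve the fast equation with $x$ frozen at the $\sG$-measurable point $\bar\xi_t$. We choose its initial value independent of the fast noises, with conditional law $\mu_{\bar\xi_t}$ given $\sG$. Then $Z^\circ_t$ has the same conditional law. Lemma \ref{diss} gives $\hE(|\tilde Z_t|^p+|Z^\circ_t|^p)\le C(\xi^*_t)^p$ and
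\begin{equation}\label{omega}
\hE|\tilde Z_t-Z^\circ_t|^2\le C\omega_t^2,\qquad\omega_t^2:=e^{-ct/\e}(\xi^*_t)^2+\frac1\e\int_0^te^{-c(t-r)/\e}|\bar\xi_t-\bar\xi_r|^2\dif r .
\end{equation}

The strong order in the next lemma is the usual one. We give a proof because we need it in $L^p$ under Assumption 1 alone.

\begin{lemma}\label{strong}
Under Assumption 1, $\sup_{t\le T}\big(\|\Delta_t\|_p+\|Z^\e_t-\tilde Z_t\|_p\big)\le C\sqrt\e$.
\end{lemma}

\begin{proof}
Lemma \ref{diss} gives $\|Z^\e_t-\tilde Z_t\|_p\le C\sup_{r\le t}\|\Delta_r\|_p$. By \eqref{kun} and Gronwall's inequality, it is enough to prove that
\[
\Big\|\int_0^t\big(b(\bar\xi_r,\tilde Z_r)-\bar b(\bar\xi_r)\big)\dif r\Big\|_p\le C\sqrt\e .
\]
Split the integrand into its conditional mean given $\sG$ and the remainder $g_r=b(\bar\xi_r,\tilde Z_r)-\hE b(\bar\xi_r,\tilde Z_r)$.

By \eqref{omega}, the conditional mean is bounded by $C\omega_r$. For $0<\tau<T$,
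\[
\int_\tau^T|\bar\xi_r-\bar\xi_{r-\tau}|^2\dif r=\int_0^\tau\sum_{j\ge1:\ v+j\tau\le T}|\bar\xi_{v+j\tau}-\bar\xi_{v+(j-1)\tau}|^2\dif v .
\]
The sum is bounded in $L^{p/2}$, by Burkholder's square function inequality for the martingale part of $\bar\xi$ and by the boundedness of $A$. So the integral is $O(\tau)$ in $L^{p/2}$, and hence $\|\int_0^T\omega_r^2\dif r\|_{p/2}\le C\e$. The Cauchy--Schwarz inequality then handles the conditional mean.

For $v\le r$, let $Z'$ solve the equation of $\tilde Z$ from time $v$, with $Z'_v=0$. Then $\E[b(\bar\xi_r,Z'_r)\mid\sH_v]=\hE b(\bar\xi_r,Z'_r)$, and $\|\tilde Z_r-Z'_r\|_p\le Ce^{-c(r-v)/\e}$ by Lemma \ref{diss}. Consequently
\[
\|\E[g_r\mid\sH_v]\|_p\le Ce^{-c(r-v)/\e}.
\]
Let $I=\int_0^tg_r\dif r$. The martingale $\E[I\mid\sH_{j\e}]$ starts at $0$ and reaches $I$ after at most $1+T/\e$ steps. By the last bound, each increment is $O(\e)$ in $L^p$. Burkholder's inequality gives $\|I\|_p^2\le C\e$.
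\end{proof}

\begin{lemma}\label{erg}
Suppose Assumptions 1--2 hold with $p\ge10$. Let $0<\gamma\le1$, and suppose that $\|\psi\|_{\cC^\gamma(B_y)}\le w(y)^2$ for all $y$. Then
\[
\|\hE\psi(\xi^\e_t,Z^\e_t)-\bar\psi(\bar\xi_t)\|_2\le C(\e^{\gamma/2}+e^{-ct/\e}).
\]
\end{lemma}

\begin{proof}
We have $|\psi(y)-\psi(y')|\le C(w(y)+w(y'))^2|y-y'|^\gamma$ for all $y,y'$. By Lemma \ref{strong} and H\"older's inequality, replacing $(\xi^\e_t,Z^\e_t)$ by $(\bar\xi_t,\tilde Z_t)$ costs $C\e^{\gamma/2}$ in $L^2$. By \eqref{omega} and the conditional Cauchy--Schwarz inequality,
\[
|\hE\psi(\bar\xi_t,\tilde Z_t)-\bar\psi(\bar\xi_t)|\le C(\xi^*_t)^2\omega_t^\gamma .
\]
Let $\delta_{r,t}=\sup_{r\le v\le t}|\bar\xi_v-\bar\xi_r|$. By \eqref{kun}, the second and sixth moments of $\delta_{r,t}$, conditional on the past at time $r$, are at most $C(t-r)$. Since $\xi^*_t\le\xi^*_r+\delta_{r,t}$, we get $\E[(\xi^*_t)^4\delta_{r,t}^2]\le C(t-r)$. Therefore $\E[(\xi^*_t)^4\omega_t^2]\le C(\e+e^{-ct/\e})$, and H\"older's inequality finishes the proof.
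\end{proof}

We now define the coefficients of the expansion. For a function $\Psi(x,z)$, let
\begin{align*}
\cA\Psi&=\nabla_x\Psi\,(a+b)+\tfrac12\nabla_x^2\Psi:\sigma\sigma^T+\int\big[\Psi(x+f,z)-\Psi-\nabla_x\Psi f\big]\dif\nu_0,\\
\cB\Psi&=\big(\nabla_x\Psi\,\sigma,\ \Psi(x+f,z)-\Psi\big).
\end{align*}
Put
\[
Q=\nabla_z\Phi\,\sigma_2\sigma_2^T(\nabla_z\Phi)^T+\int\big(\Phi(x,z+f_2)-\Phi\big)^{\otimes2}\dif\nu_2 .
\]
For $s>2$, define a matrix process $\Gamma$ and a vector process $\Theta$ by $\Gamma_0=0$, $\Theta_0=\Phi(x_0,z_0)$ and
\begin{align}
\dif\Gamma={}&\Big(A'\Gamma+\Gamma A'^T+\sum_i\sigma^{(i)\prime}\Gamma\sigma^{(i)\prime T}+\int f'\Gamma f'^T\dif\nu_0+\bar Q\Big)\dif t\label{Gamma}\\
&+\sum_i(\sigma^{(i)\prime}\Gamma+\Gamma\sigma^{(i)\prime T})\dif\beta^i+\int(f'\Gamma+\Gamma f'^T+f'\Gamma f'^T)\tilde N_0(\dif t,\dif u),\notag\\
\dif\Theta={}&\big(A'\Theta+\tfrac12A'':\Gamma+\overline{\cA\Phi}\big)\dif t+\big(\Sigma'\Theta+\tfrac12\Sigma'':\Gamma+\overline{\cB\Phi}\big)\cdot\dif S .\label{Theta}
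\end{align}
Here $\sigma^{(i)}$ is the $i$-th column of $\sigma$, primes denote $x$-derivatives, and all coefficients are evaluated at $(t,\bar\xi_{t-})$. These linear equations contain neither $\e$ nor the fast noises. Their linear parts are bounded and their forcing grows at most quadratically in $\bar\xi$. By \eqref{kun}, $\Gamma$ and $\Theta$ have moments of all orders.

\begin{theorem}\label{cond}
Suppose Assumptions 1--2 hold with $p\ge10$, and let $t\in[0,T]$.

(i) If $1<s\le2$, then $\|\hE\Delta_t\|_{p/2}\le C\e^{s/2}$.

(ii) If $2<s\le3$ and $r_\e(t)=\e^{s/2}+\e e^{-ct/\e}$, then
\[
\|\hE\Delta_t-\e\Theta_t\|_2+\|\hE\Delta_t^{\otimes2}-\e\Gamma_t\|_2\le Cr_\e(t).
\]
\end{theorem}

\begin{proof}
In case (ii) put $\Psi=\Phi$. In case (i) let $\Psi$ be the convolution of $\Phi$ in $x$ with an even smooth probability density supported in the ball of radius $\sqrt\e$. Set $\eta_t=\Delta_t+\e\Psi(\xi^\e_t,Z^\e_t)$. It\^o's formula and $\cL_2\Phi=\bar b-b$ give
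\begin{equation}\label{eta}
\begin{aligned}
\dif\eta={}&\big[A(\xi^\e)-A(\bar\xi)+\e\cA\Psi+\cL_2(\Psi-\Phi)\big]\dif t\\
&+\big[\Sigma(\xi^\e)-\Sigma(\bar\xi)+\e\cB\Psi\big]\cdot\dif S+\sqrt\e\,\dif M,
\end{aligned}
\end{equation}
where
\[
\dif M=\nabla_z\Psi\,\sigma_2\dif W+\sqrt\e\int\big(\Psi(x,z+f_2)-\Psi\big)\tilde N_2^\e(\dif t,\dif u).
\]
Functions of $(x,z)$, including $w$, are evaluated at $(\xi^\e,Z^\e)$. In all bounds below, jump components of integrands of $\dif S$ carry an extra factor $L_1(u)$.

(i) Lemma \ref{poi}(i) gives
\[
|\Psi|+|\nabla_x\Psi|\le Cw,\qquad|\nabla_x^2\Psi|\le Cw\e^{s/2-1},\qquad|\nabla_z^i(\Psi-\Phi)|\le C\e^{s/2}\quad(i=1,2).
\]
Hence $\e\cA\Psi$, $\e\cB\Psi$ and $\cL_2(\Psi-\Phi)$ are bounded by $Cw^2\e^{s/2}$. By Taylor's formula,
\[
A(\xi^\e)-A(\bar\xi)=A'\eta+O(|\Delta|^s+\e w),
\]
and the same holds for $\Sigma$. Apply $\hE$ to \eqref{eta}. The martingale $M$ disappears by \eqref{proj}, and $A',\Sigma'$ are $\sG$-measurable. We obtain
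\[
\dif\hE\eta=(A'\hE\eta+e_1)\dif t+(\Sigma'\hE\eta+e_2)\cdot\dif S,\qquad\hE\eta_0=O(\e).
\]
By Lemma \ref{strong}, $e_1$ and $e_2$ are $O(\e^{s/2})$ in $L^{p/2}$. Now \eqref{kun} and Gronwall's inequality give $\|\hE\eta_t\|_{p/2}\le C\e^{s/2}$. Since $\|\eta_t-\Delta_t\|_p\le C\e$, (i) follows.

(ii) Write $\approx$ for equality up to a term whose $L^2$ norm at time $t$ is at most $Cr_\e(t)$. Note that $\int_0^Tr_\e^2\dif t\le C\e^s$. By Lemma \ref{poi}(i), Lemma \ref{erg} applies to constant multiples of $\Phi$, $Q$ and $\cB\Phi$ with $\gamma=1$, and of $\cA\Phi$ with $\gamma=s-2$. For the jump terms this is seen by writing the differences in Taylor's integral form. Therefore
\begin{equation}\label{four}
\e\hE\Phi\approx0,\qquad\e\hE Q\approx\e\bar Q,\qquad\e\hE\cA\Phi\approx\e\overline{\cA\Phi},\qquad\e\hE\cB\Phi\approx\e\overline{\cB\Phi},
\end{equation}
where the right sides are evaluated at $\bar\xi_t$.

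The two brackets in \eqref{eta} equal $A'\eta$ and $\Sigma'\eta$, up to remainders that are $O(|\Delta|^2+\e w)$. These remainders are $O(\e)$ in $L^4$, while $\|\eta\|_4\le C\sqrt\e$. Apply the product rule to $\eta^{\otimes2}$. Every term containing a remainder is $O(\e^{3/2})$ in $L^2$. The slow and fast noises have no common jumps, and $\dif\langle M\rangle=Q\dif t$. So by \eqref{proj}, $\hE\eta^{\otimes2}$ solves \eqref{Gamma} with $\e\hE Q$ in place of $\bar Q$, with initial value $O(\e^2)$, and with additional integrands that are $O(\e^{3/2})$ in $L^2$. Subtract $\e\Gamma$, and use \eqref{four}, the It\^o isometry and Gronwall's inequality. This gives
\[
\hE\Delta^{\otimes2}\approx\hE\eta^{\otimes2}\approx\e\Gamma .
\]

Next, $\hE\Delta\approx\hE\eta$ by \eqref{four}. Taylor's formula to second order has remainder $O(|\Delta|^s)$, so
\[
\hE\big[A(\xi^\e)-A(\bar\xi)\big]\approx A'\hE\eta+\tfrac\e2A'':\Gamma,
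\]
and likewise for $\Sigma$. Apply $\hE$ to \eqref{eta}, use \eqref{four} again, and subtract $\e$ times \eqref{Theta}. The difference $\hE\eta-\e\Theta$ starts at $0$ and solves a linear equation with bounded coefficients and forcing $\approx0$. Gronwall's inequality gives $\hE\eta\approx\e\Theta$, which proves (ii).
\end{proof}

\section{Expansions of nonlinear filters with correlated noises}\label{s3}

In this section we turn the conditional estimates into estimates for the filter.

\subsection{Nonlinear filtering problems with the system \eqref{sys}}

We impose the following conditions.

\medskip\noindent\textbf{Assumption 3} (with parameters $s\ge1$ and $p$).

$(\mathbf H_{X,Z})$ Assumption 1 holds with $a=0$, $b=b_1$, $\sigma=(\sigma_0,\sigma_1)$ and $f=f_1$. If $s>1$, then Assumption 2 holds as well, and $p\ge10$.

$(\mathbf H_{h,\lambda})$ The map $h(t,\cdot)$ is bounded in $\cC^s$, and $\|\log\lambda(t,\cdot,u)\|_{\cC^s}\le L_3(u)$ for a bounded $L_3\in L^2(\nu_3)$.

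\medskip
Put $\tilde N_3=N_\lambda-\dif t\,\nu_3$. Define $\ell^\e$ by $\ell^\e_0=0$ and
\[
\dif\ell^\e=h\cdot\dif Y-\tfrac12|h|^2\dif t+\int\log\lambda\,\tilde N_3(\dif t,\dif u)+\int(\log\lambda+1-\lambda)\dif\nu_3\,\dif t,
\]
where $h$ and $\lambda$ are evaluated along $X^\e_-$. Let $\Lambda^\e=e^{\ell^\e}$ and $\dif\mQ=(\Lambda^\e_T)^{-1}\dif\mP$. By Girsanov's theorem, under $\mQ$ the processes $B,Y,W$ are Brownian, the measures $N_1,N_2^\e,N_\lambda$ are Poisson, the last with intensity $\dif t\,\nu_3$, and all six are independent. In this section $\E$ and $\|\cdot\|_q$ refer to $\mQ$.

Under $\mQ$, the process $\xi^\e=(X^\e,\ell^\e)$ solves a system of the form \eqref{xi}. Its noises are $\beta=(B,Y)$ and $N_0=(N_1,N_\lambda)$, on the disjoint union of the mark spaces. Its coefficients are
\[
a=\begin{pmatrix}-\sigma_1h\\-\frac12|h|^2+\int(\log\lambda+1-\lambda)\dif\nu_3\end{pmatrix},\qquad
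b=\begin{pmatrix}b_1\\0\end{pmatrix},\qquad
\sigma=\begin{pmatrix}\sigma_0&\sigma_1\\0&h^T\end{pmatrix},
\]
with $f=(f_1,0)$ on the first mark space and $f=(0,\log\lambda)$ on the second. Since $v+1-e^v$ vanishes to second order at $0$, we have $\|\log\lambda+1-\lambda\|_{\cC^s}\le CL_3^2$. So this system satisfies Assumption 1, and also Assumption 2 if $s>1$.

Let $\bar\xi=(\bar X,\bar\ell)$ be its homogenized solution, let $\bar\Lambda=e^{\bar\ell}$, and let $\Gamma,\Theta$ be given by \eqref{Gamma}--\eqref{Theta}. Let $\sY_t$ be generated by $(Y,N_\lambda)$ on $[0,t]$, or by any fixed measurable function of these data. With $F_\varphi(x,\ell)=\varphi(x)e^\ell$, define
\begin{gather*}
\rho^\e_t(\varphi)=\E[F_\varphi(\xi^\e_t)\mid\sY_t],\qquad\rho^0_t(\varphi)=\E[F_\varphi(\bar\xi_t)\mid\sY_t],\\
\rho^1_t(\varphi)=\E\big[DF_\varphi(\bar\xi_t)\Theta_t+\tfrac12D^2F_\varphi(\bar\xi_t):\Gamma_t\mid\sY_t\big]\qquad(s>2),\\
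\pi^\e_t=\frac{\rho^\e_t}{\rho^\e_t(1)},\qquad\pi^0_t=\frac{\rho^0_t}{\rho^0_t(1)},\qquad\pi^1_t=\frac{\rho^1_t-\rho^1_t(1)\pi^0_t}{\rho^0_t(1)} .
\end{gather*}
By the Kallianpur--Striebel formula, $\pi^\e_t$ is the conditional law of $X^\e_t$ given $\sY_t$ under $\mP$. Likewise, $\pi^0_t$ is the filter of the homogenized model, evaluated on the actual observation. The law of $(B,Y,N_1,N_\lambda)$ under $\mQ$ does not depend on $\e$. Thus $\pi^0$ and $\pi^1$ are $\e$-independent functionals of the observation. We use regular conditional distributions, and the suprema in $\|\cdot\|_{-s}$ may be taken over a countable set.

\subsection{The relation between $\pi^\e$, $\pi^0$ and $\pi^1$}

\begin{theorem}\label{main}
Suppose Assumption 3 holds, and let $t\in[0,T]$ and $q\ge1$.

(i) If $s=1$, $p\ge2$ and $q<p$, then
\[
\big(\E^{\mP}\|\pi^\e_t-\pi^0_t\|_{-1}^q\big)^{1/q}\le C\e^{1/2}.
\]

(ii) If $1<s\le2$ and $q<p/2$, then
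\[
\big(\E^{\mP}\|\pi^\e_t-\pi^0_t\|_{-s}^q\big)^{1/q}\le C\e^{s/2}.
\]

(iii) If $2<s\le3$ and $q<2$, then
\[
\big(\E^{\mP}\|\pi^\e_t-\pi^0_t-\e\pi^1_t\|_{-s}^q\big)^{1/q}\le C\big(\e^{s/2}+\e e^{-ct/\e}\big).
\]
\end{theorem}

\begin{proof}
For real $\theta$, the process $(\Lambda^\e)^\theta$ is a positive local martingale times the exponential of
\[
\int_0^t\Big(\frac{\theta(\theta-1)}2|h|^2+\int\big(\lambda^\theta-1-\theta(\lambda-1)\big)\dif\nu_3\Big)\dif r,
\]
and this integral is bounded. The same holds for $\bar\Lambda$. With Jensen's inequality, it follows that
\begin{equation}\label{mom}
\Lambda^\e_t,\quad\bar\Lambda_t,\quad1/\rho^\e_t(1),\quad1/\rho^0_t(1)\quad\text{are bounded in every }L^q(\mQ),\ q<\infty .
\end{equation}
By H\"older's inequality, multiplying by these variables or passing from $\mQ$ to $\mP$ costs an arbitrarily small loss in the exponent of integrability.

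Write $s=k+\gamma$ and let $\|\varphi\|_{\cC^s}\le1$. On the segment from $\bar\xi_t$ to $\xi^\e_t$, the function $D^kF_\varphi$ is $\gamma$-H\"older with constant $C(\Lambda^\e_t+\bar\Lambda_t)$. Hence
\[
\Big|F_\varphi(\xi^\e_t)-\sum_{j\le k}\frac1{j!}D^jF_\varphi(\bar\xi_t):\Delta_t^{\otimes j}\Big|\le C(\Lambda^\e_t+\bar\Lambda_t)|\Delta_t|^s .
\]
Now $\sY_t\subset\sG$, and $\bar\xi_t$ is $\sG$-measurable. So when we condition the sum on $\sY_t$, we may replace $\Delta_t^{\otimes j}$ by $\hE\Delta_t^{\otimes j}$.

Put $e=\rho^\e_t-\rho^0_t$ and $e'=e-\e\rho^1_t$. In case (i) we get $\|e\|_{-1}\le C\E[(\Lambda^\e_t+\bar\Lambda_t)|\Delta_t|\mid\sY_t]$. In cases (ii) and (iii) we get, respectively,
\begin{align*}
\|e\|_{-s}&\le C\E\big[(\Lambda^\e_t+\bar\Lambda_t)\big(|\Delta_t|^s+|\hE\Delta_t|\big)\mid\sY_t\big],\\
\|e'\|_{-s}&\le C\E\big[(\Lambda^\e_t+\bar\Lambda_t)\big(|\Delta_t|^s+|\hE\Delta_t-\e\Theta_t|+|\hE\Delta_t^{\otimes2}-\e\Gamma_t|\big)\mid\sY_t\big].
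\end{align*}
Lemma \ref{strong}, Theorem \ref{cond} and \eqref{mom} give the three asserted bounds for these unnormalized errors.

To normalize, use the identities
\[
\pi^\e_t-\pi^0_t=\frac{e-e(1)\pi^0_t}{\rho^\e_t(1)},\qquad
\pi^\e_t-\pi^0_t-\e\pi^1_t=\frac{e'-e'(1)\pi^0_t-\e\,e(1)\pi^1_t}{\rho^\e_t(1)} .
\]
In case (iii), $\|\pi^1_t\|_{-s}$ has moments of all orders, and $\|e(1)\|_2\le C\e$ by case (ii) with $s=2$. The last term in the numerator is therefore $O(\e^2)$ in $L^q$ for every $q<2$. Now \eqref{mom} completes the proof.
\end{proof}

\subsection{Expansions of every order}

In this subsection Assumption 3 holds for every $s$, and $\sY_t$ is generated by all of $(Y,N_\lambda)$ on $[0,t]$. For a coarser observation, one conditions the unnormalized quantities once more. We extend $\rho^\e$ by
\[
\rho^\e_t(\psi)=\E[\psi(X^\e_t,Z^\e_t)\Lambda^\e_t\mid\sY_t].
\]
Let $(\bar X_{r,t}(x),\bar\ell_{r,t}(x))$ be the homogenized solution started from $(x,0)$ at time $r$. The dual propagator of the homogenized filter is
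\[
G_{r,t}\varphi(x)=\E\big[\varphi(\bar X_{r,t}(x))e^{\bar\ell_{r,t}(x)}\mid\sY_t\big].
\]
It depends only on the increments of the observation on $(r,t]$. Put $\tilde b=b_1-\bar b_1$ and $\cM_r\psi=h(r,\cdot)\psi+\sigma_1^T\nabla_x\psi$. Let
\[
\cL_1\psi=\nabla_x\psi\,b_1+\tfrac12(\sigma_0\sigma_0^T+\sigma_1\sigma_1^T):\nabla_x^2\psi+\int\big[\psi(x+f_1,z)-\psi-\nabla_x\psi f_1\big]\dif\nu_1 .
\]
For a $\sY_t$-adapted process $\vartheta$ of linear functionals, and with $\psi_r=R_{(t-r)/\e}\psi$, define
\begin{align*}
(\cK\vartheta)_t(\psi)={}&\int_0^t\vartheta_r(\cL_1\psi_r)\dif r+\int_0^t\vartheta_r(\cM_r\psi_r)\cdot\dif Y_r\\
&+\int_0^t\!\!\int\vartheta_r\big((\lambda(r,\cdot,u)-1)\psi_r\big)\tilde N_3(\dif r,\dif u),\\
(\cE\vartheta)_t(\psi)={}&\vartheta_t(\psi)+\int_0^t\vartheta_r\big(\tilde b\cdot\nabla G_{r,t}\bar\psi\big)\dif r .
\end{align*}
Finally, set $\bar\rho_t(\psi)=\rho^0_t(\bar\psi)$, $\iota_t(\psi)=R_{t/\e}\psi(x_0,z_0)$, and
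\[
\rho^{\e,J}=\sum_{j=0}^{J-1}(\cE\cK)^j(\bar\rho+\cE\iota),\qquad
\pi^{\e,J}_t=\frac{\rho^{\e,J}_t}{\max\{\rho^{\e,J}_t(1),\,\rho^0_t(1)/2\}} .
\]
Each term is an iterated integral built from $\rho^0$, $G$ and the deterministic operators $R_\tau$. The parameter $\e$ enters only through the arguments $\tau=(t-r)/\e$ and $\tau=t/\e$.

\begin{lemma}\label{AG}
If $\varphi\in C^2(\R^n)$ and its first two derivatives have polynomial growth, then
\[
\rho^\e_t(\varphi)=\rho^0_t(\varphi)+\int_0^t\rho^\e_r(\tilde b\cdot\nabla G_{r,t}\varphi)\dif r .
\]
\end{lemma}

\begin{proof}
Put $u_r(x,\ell)=\varphi(\bar X_{r,t}(x))e^{\ell+\bar\ell_{r,t}(x)}$. This field is independent of the noises up to time $r$. By the theorem on flows, there is $l$ such that $\|D^ju_r(x,\ell)\|_q\le C_qe^\ell(1+|x|)^l$ for $j\le2$ and every $q$.

Take a partition of $[0,t]$ with equal steps $\tau$, and let $v<v'$ be consecutive points. For $r\in[v,v']$, let $\zeta_r(\xi)$ be the homogenized solution at time $v'$, started from $\xi$ at time $r$. Then $u_r=u_{v'}\circ\zeta_r$. Since $\tilde b$ is bounded, \eqref{kun} and Gronwall's inequality give $\|\xi^\e_{v'}-\zeta_r(\xi^\e_r)\|_q\le C_q\tau$. Inserting this in the equations gives
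\[
\Big\|\xi^\e_{v'}-\zeta_v(\xi^\e_v)-\int_v^{v'}\big(\tilde b(X^\e_r,Z^\e_r),0\big)\dif r\Big\|_2\le C\tau^{3/2}.
\]
Also $\|D\zeta_r-I\|_2\le C\tau^{1/2}$, so the chain rule gives $\|Du_{v'}(\xi^\e_{v'})-Du_r(\xi^\e_r)\|_1\le C\tau^{1/2}$. Taylor's formula with integral remainder now yields
\[
u_{v'}(\xi^\e_{v'})-u_v(\xi^\e_v)=\int_v^{v'}\tilde b(X^\e_r,Z^\e_r)\cdot\nabla_xu_r(\xi^\e_r)\dif r+O(\tau^{3/2})\quad\text{in }L^1 .
\]
Sum over the partition and let $\tau\to0$. The left sides add up to $F_\varphi(\xi^\e_t)-F_\varphi(\bar\xi_t)$. Finally, condition on $\sY_t$. Given $\sY_t$, the field $u_r$ is independent of $(\xi^\e_r,Z^\e_r)$, and the conditional law of $(\xi^\e_r,Z^\e_r)$ is the same as given $\sY_r$.
\end{proof}

\begin{theorem}\label{all}
For every $J\ge1$ there are integers $k_J$ and $p_J$, depending only on $J$ and $n+m$, with the following property. If Assumption 3 holds for every $s$ and with $p\ge p_J$, then for $1\le q<2$,
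\[
\sup_{t\le T}\big(\E^{\mP}\|\pi^\e_t-\pi^{\e,J}_t\|_{-k_J}^q\big)^{1/q}\le C\e^{J/2}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: spaces.} Let $H_{k,l}$ be the Hilbert space with squared norm $\sum_{j\le k}\int|D^j\psi|^2w^{-2l}\dif y$, and let $d_0=n+m+1$. Integrability of $w^{-2d_0}$ and the Sobolev embedding on unit balls give
\[
\cP_{k,l}\subset H_{k,l+d_0},\qquad H_{k+d_0,l}\subset\cP_{k,l}.
\]
Put $d_1=d_0+3$. For $0\le j\le2J$ let
\[
E_j=H_{n_j,l_j},\qquad n_j=d_1(j+1),\qquad l_j=d_1(2J-j)+d_0 .
\]
Then $E_{j+1}\subset\cP_{n_j+3,\,l_j-d_1}\subset E_j$. Take $k_J=n_{2J}+1$, so that $\cC^{k_J}(\R^n)\subset E_{2J}$, and take $p_J=4(n_{2J}+l_0+7)$. This $p_J$ is large enough for every use of Lemma \ref{poi}(ii) below.

For jointly measurable $\sY_t$-adapted processes with values in $E_j^*$, write
\[
|\vartheta|_j=\sup_{t\le T}\big(\E\|\vartheta_t\|_{E_j^*}^2\big)^{1/2}.
\]
We have $|\rho^\e_t(\psi)|\le C\|\psi\|_{E_0}\rho^\e_t(w^{l_0})$. So \eqref{mom} and the moment bounds of Section \ref{s2} give $|\rho^\e|_0\le C$. With Lemma \ref{poi}(ii), we also get $|\bar\rho|_0+|\iota|_0\le C$.

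\emph{Step 2: operator bounds.} We claim that
\begin{equation}\label{gain}
|\cK\vartheta|_{j+1}\le C\sqrt\e\,|\vartheta|_j,\qquad|\cE\vartheta|_{j+1}\le C|\vartheta|_j .
\end{equation}
The operators $\cL_1$, $\cM_r$ and multiplication by $\lambda(r,\cdot,u)-1$ are bounded from $\cP_{k+2,l}$ to $\cP_{k,l}$, the last with norm at most $CL_3(u)$. By Lemma \ref{poi}(ii) and Step 1, their compositions with $R_\tau$ map $E_{j+1}$ to $E_j$ with norm at most $Ce^{-c\tau}$, again with a factor $L_3(u)$ for the last. The It\^o isometry in $E^*_{j+1}$ gives
\[
\E\|(\cK\vartheta)_t\|^2_{E^*_{j+1}}\le C|\vartheta|_j^2\Big[\Big(\int_0^te^{-c(t-r)/\e}\dif r\Big)^2+\int_0^te^{-2c(t-r)/\e}\dif r\Big]\le C\e|\vartheta|_j^2 .
\]

For the second bound, let $l=l_j-d_1$ and $\|\psi\|_{E_{j+1}}\le1$. Then $\|\bar\psi\|_{n_j+2,l}\le C$. By the chain rule, all derivatives of $\tilde b\cdot\nabla G_{r,t}\bar\psi$ up to order $n_j$ are bounded by $C\,\Xi_{r,t}(x)$, where
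\[
\Xi_{r,t}(x)=\E\Big[(1+|\bar X_{r,t}(x)|)^le^{\bar\ell_{r,t}(x)}\Big(1+\sum_{i=1}^{n_j+1}|D^i(\bar X_{r,t},\bar\ell_{r,t})(x)|\Big)^{n_j+1}\,\Big|\,\sY_t\Big].
\]
This field does not depend on $\psi$. It is independent of $\sY_r$, and $\|\Xi_{r,t}(x)\|_2\le C(1+|x|)^l$. The squared norm of the map $\psi\mapsto\tilde b\cdot\nabla G_{r,t}\bar\psi$ from $E_{j+1}$ to $E_j$ is at most $C\int\Xi_{r,t}^2w^{-2l_j}\dif y$, which has bounded expectation. Independence from $\vartheta_r$ and Minkowski's inequality give the second bound in \eqref{gain}.

\emph{Step 3: an exact equation.} Let $\psi\in E_1$. The function $\psi_r=R_{(t-r)/\e}\psi$ solves the backward equation $\partial_r\psi_r+\e^{-1}\cL_2\psi_r=0$, with $\psi_t=\psi-\bar\psi$. Apply It\^o's formula to $\Lambda^\e_r\psi_r(X^\e_r,Z^\e_r)$, and condition on $\sY_t$ as in \eqref{proj}. The terms of order $\e^{-1}$ cancel, and the integrals against the unobserved noises vanish. We obtain
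\[
\rho^\e_t(\psi-\bar\psi)=(\iota+\cK\rho^\e)_t(\psi).
\]
By separability, this is an identity in $E_1^*$.

Now let $\psi\in E_2$, and apply Lemma \ref{AG} to $\bar\psi$. The function $\tilde b\cdot\nabla G_{r,t}\bar\psi$ lies in $E_1$ and has mean zero under every $\mu_x$. Hence $\rho^\e_r$ and $(\iota+\cK\rho^\e)_r$ agree on it. Adding the two identities gives
\[
\rho^\e=\bar\rho+\cE\iota+\cE\cK\rho^\e .
\]
Iterating $J$ times, we find $\rho^\e-\rho^{\e,J}=(\cE\cK)^J\rho^\e$. By \eqref{gain},
\begin{equation}\label{rem}
|\rho^\e-\rho^{\e,J}|_{2J}\le C\e^{J/2}.
\end{equation}

\emph{Step 4: normalization.} Let $K\ge\rho^0_t(1)/2$ be the denominator of $\pi^{\e,J}_t$. Then
\[
\pi^\e_t-\pi^{\e,J}_t=K^{-1}\big[\rho^\e_t-\rho^{\e,J}_t+(K-\rho^\e_t(1))\pi^\e_t\big]
\]
and
\[
|K-\rho^\e_t(1)|\le|\rho^{\e,J}_t(1)-\rho^\e_t(1)|+\big(\tfrac12\rho^0_t(1)-\rho^\e_t(1)\big)^+ .
\]
The last term divided by $K$ is at most $\big(2|\rho^\e_t(1)-\rho^0_t(1)|/\rho^0_t(1)\big)^J$. Since $p>2J$, this is $O(\e^{J/2})$ in $L^2$, by the proof of Theorem \ref{main}(i). Now \eqref{rem} and \eqref{mom} finish the proof.
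\end{proof}

\subsection{Correlated sensor noises and L\'evy observations}

\begin{corollary}
For the model \eqref{sensor}, under Assumption 3 with $\lambda=1$, Theorems \ref{main} and \ref{all} hold. Parts (i) and (ii) of Theorem \ref{main} also hold when $\pi^0$ is replaced by the comparison process of \cite[Section 3.1]{Q}.
\end{corollary}

\begin{proof}
Let $U=\sigma_3V+\sigma_4B$. The process $V-\sigma_3^TU$ is independent of the Brownian motion $U$ and has covariance $I-\sigma_3^T\sigma_3$. So, on an extension of the space, the model has the form \eqref{sys}, with observed noise $U$ and diffusion coefficients $\sigma_1(I-\sigma_3^T\sigma_3)^{1/2}$ and $\sigma_1\sigma_3^T$.

The comparison process of \cite{Q} is defined like $\pi^0$, but from the solution $X^0$ of the homogenized equation driven by $V$ and from the log-likelihood $\ell^0$ along $X^0$. Under $\mQ$, the drift of $X^0$ is $\bar b_1(X^0)-\sigma_1(X^0)\sigma_3^Th(X^\e)$. The triple $(X^\e,X^0,\ell^0)$ therefore solves a system of the form \eqref{xi} that satisfies the same assumptions. By uniqueness, its homogenized solution is $(\bar X,\bar X,\bar\ell)$. The proof of Theorem \ref{main}(i)--(ii), applied to the last two components, shows that the comparison process is within $C\e^{s/2}$ of $\pi^0$.
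\end{proof}

\begin{remark}
In the second model of \cite{Q}, the observation is
\[
V_t+\int_0^th(X^\e_r)\dif r+\int_0^t\!\!\int_{\mathbb U_3}f_3\,(N_\lambda-\lambda\,\dif r\,\nu_3)+\int_0^t\!\!\int_{\mathbb U_3^c}g_3\,N_\lambda .
\]
This is a fixed function of $(Y,N_\lambda)$, if $Y$ is formed with the sensor $h+\int_{\mathbb U_3}f_3(1-\lambda)\dif\nu_3$. That sensor inherits $(\mathbf H_{h,\lambda})$ when $\sup_t\int_{\mathbb U_3}|f_3|^2\dif\nu_3<\infty$. Under this condition and Assumption 3, our theorems cover that observation as well.
\end{remark}

\section{Sharpness of the results}\label{s4}

In this section $n=2$, $m=d=T=1$, $\nu_3=0$, the initial values are $0$, and coefficients that are not mentioned vanish. Condition $(\mathbf H_p)$ holds for every $p$ in all three examples. We fix $t\in(0,1]$. In the first two examples, $\varphi$ is smooth, has bounded derivatives of all orders including zero, and equals $x_2$ for $|x_2|\le1$.

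\begin{example}[The exponent $s/2$ is optimal]\label{ex1}
Let $1\le s\le3$, and choose $g\in\cC^s(\R)$ with $g(v)=|v|^s$ for $|v|\le1$. Take
\[
b_1=(\sin z,\ g(x_1)),\qquad b_2=-z,\qquad\sigma_2=\sqrt2 .
\]
Assumption 3 holds. Since $\bar X=0$, we have $\pi^0_t(\varphi)=0$. For $s>2$ also $\pi^1_t(\varphi)=0$, because $g'(0)=g''(0)=0$ and the second component of $\Phi$ vanishes. On the other hand,
\[
\pi^\e_t(\varphi)=\int_0^t\E|X^{\e,1}_r|^s\dif r,\qquad X^{\e,1}_r=\int_0^r\sin Z^\e_v\,\dif v .
\]
The process $Z^\e$ is centered Gaussian, with variance at most $1$ and nonnegative covariances. Hence
\[
\E[\sin Z^\e_r\sin Z^\e_v]\ge e^{-1}\sinh\E[Z^\e_rZ^\e_v]\ge e^{-1}\E[Z^\e_rZ^\e_v].
\]
It follows that $\|X^{\e,1}_r\|_2\ge c\sqrt\e$ for $r\in[t/2,t]$ and small $\e$. Lemma \ref{strong} gives $\|X^{\e,1}_r\|_4\le C\sqrt\e$. By H\"older's inequality $\|X^{\e,1}_r\|_1\ge c\sqrt\e$, and so $\pi^\e_t(\varphi)\ge c\e^{s/2}$. For $s=2$ the function $g$ can be taken smooth. Thus smoothness does not improve the order $\e$ of the uncorrected filter.
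\end{example}

\begin{example}[Expansions with $\e$-independent terms stop at $\e^{3/2}$]\label{ex2}
Take the smooth coefficients
\[
b_1=(0,\ \sin(z-x_1)),\qquad\sigma_1=(1,0)^T,\qquad b_2=x_1-z .
\]
Then $Y=V=X^{\e,1}$. We claim that for every finite-dimensional space $\mathscr V$ of integrable functionals of $Y$,
\begin{equation}\label{barrier}
\liminf_{\e\to0}\ \e^{-3/2}\inf_{v\in\mathscr V}\E|\pi^\e_t(\varphi)-v|>0 .
\end{equation}
This excludes an error $o(\e^{3/2})$ for every finite sum $\sum_jc_j(\e)v_j(Y)$, whatever the scalars $c_j(\e)$.

To prove it, put $U_r=Z^\e_r-V_r=-\int_0^re^{-(r-v)/\e}\dif V_v$. Then
\[
\pi^\e_t(\varphi)=\int_0^t\sin U_r\,\dif r,\qquad\int_0^tU_r\,\dif r=-\e(V_t+U_t).
\]
The variables $\sin U_r-U_r$ are centered and are $O(\e^{3/2})$ in $L^2$. The correlation of functions of two jointly Gaussian variables is at most the absolute correlation of the variables themselves (Gebelein's inequality), which here is at most $e^{-|r-v|/\e}$. So $\int_0^t(\sin U_r-U_r)\dif r$ is $O(\e^2)$ in $L^2$, and
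\[
\pi^\e_t(\varphi)=-\e V_t+\e^{3/2}\zeta_\e+O(\e^2),\qquad\zeta_\e=\e^{-1/2}\int_0^te^{-(t-v)/\e}\dif V_v .
\]
The Gaussian variables $\zeta_\e$ tend to $0$ weakly in $L^2$, while $\E\zeta_\e^2\to1/2$. Suppose that \eqref{barrier} fails. Then, along a sequence, $\zeta_\e$ approaches the finite-dimensional space $\mathscr V+\R V_t$ in $L^1$. A subsequence therefore converges in $L^1$, and hence in $L^2$ because the variables are jointly Gaussian. This contradicts the two limits above.
\end{example}

\begin{example}[A bounded Borel sensor is not enough]\label{ex3}
Take
\[
b_1=(\sin z,\,0),\quad\sigma_0=(0,1)^T,\quad b_2=-z,\quad\sigma_2=\sqrt2,\quad h(x)=\mathbf 1_{\{x_1\ne0\}}\sin x_2,
\]
and $\varphi(x)=\sin x_2$. The derivative of $X^{\e,1}$ is nonzero almost everywhere, so the zero set of $X^{\e,1}$ has Lebesgue measure zero. Thus $Y=V+\int\sin B\,\dif r$, and $\pi^\e_t(\varphi)=\E^{\mP}[\sin B_t\mid\sY_t]$ does not depend on $\e$. It is not zero, because $\E^{\mP}[Y_t\sin B_t]>0$. But $\bar X^1=0$, so the homogenized sensor vanishes and $\pi^0_t(\varphi)=\E\sin B_t=0$. The filters do not converge.
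\end{example}

\section{Conclusion}\label{s5}

For the two correlated L\'evy models, under Assumption 3, the accuracy of the homogenized filter is governed by the regularity $s$ of the data. The error is $O(\e^{s/2})$ for $1\le s\le2$. One corrector extends this bound to $2<s\le3$ outside an initial layer, and all these exponents are attained. Beyond $\e^{3/2}$, the filter can depend on the observation at the fast time scale, so expansions with $\e$-independent terms fail in general. For smooth data and sufficiently strong dissipativity, the expansion with memory in Theorem \ref{all} reaches any prescribed order.

\begin{thebibliography}{99}

\bibitem{BNP1} R. Beeson, N. S. Namachchivaya and N. Perkowski, Quantitative convergence of the filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise, arXiv:2011.12801.

\bibitem{BNP2} R. Beeson, N. S. Namachchivaya and N. Perkowski, Approximation of the filter equation for multiple timescale, correlated, nonlinear systems, \emph{SIAM J. Math. Anal.} 54 (2022), 3054--3090.

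\bibitem{BH} T. Berry and J. Harlim, Linear theory for filtering nonlinear multiscale systems with model error, \emph{Proc. R. Soc. A} 470 (2014); arXiv:1311.1831.

\bibitem{GK} I. Gy\"ongy and N. V. Krylov, On stochastic equations with respect to semimartingales I, \emph{Stochastics} 4 (1980), 1--21.

\bibitem{HHJM} A. Hudde, M. Hutzenthaler, A. Jentzen and S. Mazzonetto, On the It\^o--Alekseev--Gr\"obner formula for stochastic differential equations, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60 (2024).

\bibitem{INPY} P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong, Dimensional reduction in nonlinear filtering: a homogenization approach, \emph{Ann. Appl. Probab.} 23 (2013), 2290--2326.

\bibitem{KY} R. Z. Khasminskii and G. Yin, Limit behavior of two-time-scale diffusions revisited, \emph{J. Differential Equations} 212 (2005), 85--113.

\bibitem{KLS} M. L. Kleptsina, R. Sh. Liptser and A. P. Serebrovski, Nonlinear filtering problem with contamination, \emph{Ann. Appl. Probab.} 7 (1997), 917--934.

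\bibitem{K} H. Kunita, Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms, in \emph{Real and Stochastic Analysis}, Birkh\"auser, 2004, 305--373.

\bibitem{Ku} H. J. Kushner, \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}, Birkh\"auser, 1990.

\bibitem{Li} D. Liu, Strong convergence rate of principle of averaging for jump-diffusion processes, \emph{Front. Math. China} 7 (2012), 305--320.

\bibitem{Pa} E. Pardoux, Stochastic partial differential equations and filtering of diffusion processes, \emph{Stochastics} 3 (1979), 127--167.

\bibitem{PV} E. Pardoux and A. Yu. Veretennikov, On Poisson equation and diffusion approximation 2, \emph{Ann. Probab.} 31 (2003), 1166--1192.

\bibitem{Pe} B. Pepin, Time averages of Markov processes and applications to two-timescale problems, arXiv:1710.07447.

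\bibitem{Q0} H. Qiao, Convergence of nonlinear filtering for stochastic dynamical systems with L\'evy noises, arXiv:1707.07824.

\bibitem{Q} H. Qiao, Convergence of nonlinear filterings for multiscale systems with correlated L\'evy noises, arXiv:1910.09265 (2019).

\bibitem{RSX} M. R\"ockner, X. Sun and L. Xie, Strong and weak convergence in the averaging principle for SDEs with H\"older coefficients, arXiv:1907.09256.

\bibitem{SSWX} Y. Shi, X. Sun, L. Wang and Y. Xie, Asymptotic behavior for multi-scale SDEs with monotonicity coefficients driven by L\'evy processes, arXiv:2208.07560.

\bibitem{ZFWL} B. Zhang, H. Fu, L. Wan and J. Liu, Weak order in averaging principle for stochastic differential equations with jumps, arXiv:1701.07983.

\bibitem{ZZ} Q. Zhang and Y. Zhou, Dimension reduction in nonlinear filtering of multiscale stochastic volatility from block realized measures, arXiv:2611.36265.

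\bibitem{Zw} R. Zwanzig, \emph{Nonequilibrium Statistical Mechanics}, Oxford University Press, 2001.

\end{thebibliography}

\end{document}
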